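# Which Machines Can Learn Weak Signals?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Xiu showed that, in high-dimensional regression with weak signals, Ridge improves on the zero predictor at second order while Lasso does not. We determine the second-order error of *every* predictor. It equals the Bayes optimum plus the squared distance to one explicit score predictor. The underlying expansion has a finite-sample remainder bound for every design matrix. It gives the second-order term of the Bayes risk, which Ridge attains under i.i.d. Gaussian errors and misses under non-Gaussian errors. Every sparse estimator captures at most a vanishing share of the attainable gain, as does Lasso with any data-driven penalty. With independent covariates, the same holds for boosted stumps, and for random forests once signal strength exceeds $n^{-1/2}$ by a logarithmic factor.

**Keywords:** Weak Signals, Precise Error, Bayes Risk, Lasso, Tree Ensembles

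## 1 Introduction

When a regression has many covariates and a small $R^2$, it is hard to do better than predicting zero. Shen and Xiu (2025, 2026) study this problem with $n$ observations, $p$ covariates, and signal strength $\tau\to0$. They prove that zero is Bayes optimal to first order, that Ridge improves on it by an amount of order $n\tau^2/p$, and that Lasso makes no gain of this order under Gaussian covariates. They compare random forests and boosted trees by simulation and leave the theory for future work.

Their second-order results concern two estimators, each analyzed by its own method. They do not say how large a gain is possible, or what a method must do to obtain it. We answer both questions by showing that, on the scale $n\tau^2/p$, every predictor satisfies

$$\text{error relative to zero}\;\approx\;-\Delta^*+\text{squared distance to }f_*.$$

Here $\Delta^*$ is an explicit number and $f_*$ is an explicit linear predictor built from the score of the errors. The predictor being evaluated may be nonlinear, randomized, or tuned on the data. No convexity or stability is required.

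This formula strengthens the earlier results in three ways. First, it supplies the second-order term of the Bayes risk, under weaker hypotheses than those of the first-order Theorem 1 of Shen and Xiu (2026). It thereby gives the exact efficiency of Ridge among all methods. Second, it turns the failure of Lasso into an asymptotic equality, valid for any data-driven penalty and for covariates with four moments. Third, it applies to tree ensembles.

Two lines of research are close to ours. The first studies risk expansions at low signal-to-noise ratios. In the scalar Gaussian channel, linear estimation is optimal to second order (Guo, Shamai and Verdú, 2005). Wang et al. (2020) compare bridge estimators by sending the noise to infinity after a proportional limit. Guo, Weng and Maleki (2023) and Ghosh et al. (2025) prove that Ridge is second-order minimax for sparse weak signals, the latter under isotropic Gaussian design and Gaussian errors. Those results concern the risk of particular or optimal estimators. Ours describes the realized error of each predictor.

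The second line studies posteriors under product priors by mean-field methods (Mukherjee and Sen, 2022). Lee et al. (2025) control linear functionals of the posterior for Gaussian errors and compactly supported priors. They impose a high-temperature condition, which they verify for i.i.d. designs when $p\ll n^{2/3}$. We allow $p\gg n$.

Several ideas below are borrowed. Conditioning each coordinate on the others, and exploiting the resulting cancellation, is a mean-field device (Chatterjee and Dembo, 2016). Applying the score to the data is classical, and Perry et al. (2018) use it for spiked matrices. The kinship between Lasso and boosting goes back to Efron et al. (2004). Lemma 6 is analogous to bounds on the linear Fourier coefficients of decision trees (O'Donnell and Servedio, 2007). A related limitation of axis-aligned classification trees appears in arXiv:2612.41815.

Section 2 states the results and Section 3 concludes. Appendix A proves the main results, and Appendix B proves the technical lemmas.

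**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_r$ the $\ell_r$ norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. $A_j$ is the $j$-th column of a matrix $A$. Scalar functions act entrywise. The constants $c,C$, and those implicit in $\lesssim$, depend only on quantities that the assumptions hold fixed. We abbreviate "with probability approaching one" as w.p.a.1.

## 2 Theoretical Results

### 2.1 Model Setup

Let $y=X\beta_0+\varepsilon$, where $X\in\mathbb R^{n\times p}$, $\beta_0$ and $\varepsilon$ are independent. Throughout, $\Sigma_1,\Sigma_2,\Sigma_\varepsilon$ are deterministic symmetric matrices with eigenvalues in a fixed compact subset of $(0,\infty)$.

**Assumption 1.** $X=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$, where the entries of $Z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

**Assumption 2.** $\varepsilon=\Sigma_\varepsilon^{1/2}z$, where the entries of $z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. This law has a positive differentiable density $f_z$, and $\psi=-f_z'/f_z$ is $L$-Lipschitz.

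Gaussian, logistic and Student-$t$ errors with more than four degrees of freedom qualify. Write $\mathcal I=\mathbb E\psi(z_1)^2$ for the Fisher information. A statement about all predictors needs some smoothness, because discrete errors can sometimes be removed by rounding.

**Assumption 3.** $\beta_{0,j}=\sqrt{\tau/(pq)}\,b_{1j}b_{2j}$, where all these variables are independent, $b_{1j}\sim\text{Bernoulli}(q)$, and $b_{2j}$ has a fixed law with mean zero, variance one and $\mathbb Ee^{|b_{2j}|/K}\le2$.

The slab variance $\sigma_\beta^2$ of Shen and Xiu is absorbed into $\tau$. Define

$$s=\frac{n\tau}{p},\qquad \mu^2=\frac sq,\qquad \ell=\log\Big(e+\frac1s\Big),\qquad \delta=\mu^2\ell,\qquad \gamma=\frac{n\tau^2}{p}.$$

Thus $\mu$ is the typical size of a nonzero coefficient in units of $n^{-1/2}$.

**Assumption 4.** $n,p\to\infty$, $\tau\to0$, $\delta\to0$, and $\delta\ell/(nq)\to0$.

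The last condition serves only to control unusually long columns of a heavy-tailed design. Assumption 4 of Shen and Xiu (2026) requires

$$p/n\to c_0\in(0,\infty],\qquad p\tau(\log p)^4/n\to0,\qquad \mu^2(\log p)^4\to0,\qquad n^2q/p\to\infty.$$

These conditions give $\tau\to0$, $nq\to\infty$ and $\mu^2\ell^2\to0$, so they imply ours.

### 2.2 Predictors and Relative Prediction Error

Let $x$ be an independent test covariate with mean zero and covariance $\Sigma_2$. Write $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$, $\|f\|_x^2=\langle f,f\rangle$, and $f_\beta(x)=x^\top\beta$.

A *predictor* $\hat f$ is any square-integrable function of $x$ constructed measurably from $(X,y)$ and an independent random seed. Its construction may use $\tau$, $q$, and all the distributions above. Extending the criterion of Shen and Xiu to nonlinear predictors, set

$$\Delta(\hat f)=\gamma^{-1}\big(\|\hat f-f_{\beta_0}\|_x^2-\|f_{\beta_0}\|_x^2\big).$$

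A negative value means that $\hat f$ beats zero. The *score predictor* is $f_*=f_{\beta_*}$, where

$$\beta_*=\frac\tau p\,X^\top\Sigma_\varepsilon^{-1/2}\,\psi\big(\Sigma_\varepsilon^{-1/2}y\big).$$

It depends on neither $q$ nor the slab. Finally, define

$$N(\hat f)=\gamma^{-1}\|\hat f\|_x^2,\qquad D(\hat f)=\gamma^{-1}\|\hat f-f_*\|_x^2.$$

Neither quantity requires knowledge of $\beta_0$.

### 2.3 Precise Error of an Arbitrary Predictor

Our main result is nonasymptotic and does not use Assumption 1.

**Theorem 1.** *Under Assumptions 2 and 3, there are constants $c,C>0$ such that the following holds for all $n,p,\tau,q$ and every deterministic $X$. Put $d_j=1+\|X_j\|^2/n$ and*

$$\kappa=\frac1p\sum_jd_j^2,\qquad J=\#\{j:d_j\delta>c\},\qquad \eta=\kappa\delta+\sqrt\kappa\,\frac{\tau\|X\|^2}{p}+\frac J{n\tau}.$$

*(a) The posterior mean satisfies $\mathbb E\|\mathbb E(\beta_0\mid y)-\beta_*\|^2\le C\gamma\eta$.*

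*(b) For every predictor $\hat f$ there is a random variable $\xi$ such that*

$$\Delta(\hat f)=D(\hat f)-N(f_*)+\xi\sqrt{N(\hat f)},\qquad \mathbb E\xi^2\le C\Big(\eta+\frac1{n\tau}\Big).\tag{1}$$

For standardized columns, $\|X_j\|^2=n$, the remainder vanishes when $\delta\to0$, $n\tau\to\infty$ and $\|X\|^2=o(p/\tau)$. Part (a) is enough to compare expected errors. Part (b) concerns the realized error, so it requires control of $\beta_0-\beta_*$ in a direction that the predictor chooses after seeing the data.

### 2.4 Bayes Risk and Analysis of Ridge

Define

$$v=p^{-1}\operatorname{Tr}(\Sigma_2^2),\qquad a_k=n^{-1}\operatorname{Tr}(\Sigma_1\Sigma_\varepsilon^{k})\quad(k=-1,0,1),\qquad \Delta^*=\mathcal I\,v\,a_{-1}.$$

These sequences are bounded away from zero and infinity. They need not converge.

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(a) Both $\inf_{\hat f}\mathbb E\Delta(\hat f)$ and $\mathbb E\Delta(f_*)$ equal $-\Delta^*+o(1)$. In particular, the Bayes risk is*

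$$\inf_{\hat f}\mathbb E\|\hat f-f_{\beta_0}\|_x^2=\frac{\tau}{p}\operatorname{Tr}(\Sigma_2)-\big(\Delta^*+o(1)\big)\frac{n\tau^2}{p}.$$

*(b) If also $n\tau\to\infty$, every sequence of predictors satisfies*

$$\Delta(\hat f)=-\Delta^*+D(\hat f)+o_{\rm P}\Big(1+\sqrt{D(\hat f)}\Big).$$

Under (b), a method attains the optimal gain if and only if $D(\hat f)=o_{\rm P}(1)$. We first apply this to Ridge, $\hat\beta_r(\lambda_n)=(X^\top X+p\lambda_n\mathbb I)^{-1}X^\top y$.

**Corollary 1.** *Suppose that Assumptions 1–4 hold and $n\tau\to\infty$. For any data-dependent $\lambda>0$ with $1/\lambda=O_{\rm P}(1)$,*

$$\Delta\big(f_{\hat\beta_r(\lambda/\tau)}\big)=v\Big(\frac{a_1}{\lambda^2}-\frac{2a_0}{\lambda}\Big)+o_{\rm P}(1).$$

*The minimum of the leading term is $-e_r\Delta^*$, where*

$$e_r=\frac1{\mathcal I}\cdot\frac{a_0^2}{a_1a_{-1}}\le1.$$

*Moreover, $e_r\to1$ if and only if $z_1$ is Gaussian and $a_0^2/(a_1a_{-1})\to1$.*

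For fixed $\lambda$, the first display is the Ridge limit of Shen and Xiu, who prove it without a density assumption. The comparison with $\Delta^*$ is new. Under i.i.d. Gaussian errors, no method improves on Ridge at this order, even one that knows the sparse prior. Under i.i.d. $t_5$ errors, $\mathcal I=5/4$, so Ridge obtains 80% of the attainable gain.

### 2.5 Analysis of Lasso and Other Sparse Predictors

We say that a sequence of predictors *fails to learn* if

$$\Delta(\hat f)=N(\hat f)+o_{\rm P}\big(1+N(\hat f)\big).\tag{2}$$

Such a predictor adds its whole squared norm to the error of zero. In particular, $\mathrm P(\Delta(\hat f)<-\epsilon)\to0$ for every $\epsilon>0$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $n\tau\to\infty$. Then $f_{\hat\beta}$ fails to learn in each of the following cases.*

*(a) $\hat\beta$ is any estimator with $o_{\rm P}(p)$ nonzero entries.*

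*(b) $\hat\beta$ minimizes $n^{-1}\|y-X\beta\|^2+\lambda n^{-1/2}\|\beta\|_1$, where $\lambda\ge0$ is any function of the data.*

Part (a) applies even when $q\to0$, so that $\beta_0$ is itself sparse. Part (b) includes cross-validated Lasso, as well as penalties small enough to give a dense solution.

### 2.6 Analysis of Tree Ensembles

For trees we take independent covariates.

**Assumption 5.** $\Sigma_1,\Sigma_2,\Sigma_\varepsilon$ are identity matrices, the entries of $Z$ are sub-Gaussian, $x$ is distributed as a row of $X$, and $\log p=o(n)$.

To define *boosted stumps*, fix cut points $u_1<\dots<u_k$ such that each of the $k+1$ resulting intervals has positive probability. Start from the sample mean of $y$. In each round, fit the residual by the best least-squares stump among the splits $\{x_j\le u_l\}$. Add that stump with a learning rate in $(0,1]$. The learning rates and the finite number of rounds may depend on the data.

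**Theorem 4.** *Suppose that Assumptions 1–5 hold and $n\tau\to\infty$.*

*(a) Boosted stumps fail to learn.*

*(b) Let the predictor be a finite sum $\hat f=\sum_bt_b$, where each $t_b$ is constant on the cells of a partition into at most $M\ge2$ axis-parallel boxes. Put $H=\sum_b\sup|t_b|$. If $H\log p\,\log M=o_{\rm P}(\tau\sqrt n)$, then $\hat f$ fails to learn.*

A random forest has $M\le n$ and $H\le\max_i|y_i|$, whatever its depth, splitting rule, subsampling scheme and number of trees. With Gaussian errors, $\max_i|y_i|=O_{\rm P}(\sqrt{\log n})$. Hence every random forest fails to learn when

$$\tau\sqrt n\gg(\log p)(\log n)^{3/2}.$$

This includes the regime $n\tau\gg p^{2/3}$, $p\gtrsim n$, of Shen and Xiu (2025).

A forest may still beat zero by a smaller order, which is consistent with their simulations. For example, with Gaussian covariates take $\hat f(x)=p^{-1}\sum_j\hat c_j\operatorname{sgn}(x_j)$, where $\hat c_j=n^{-1}\sum_iy_i\operatorname{sgn}(X_{ij})$. Then $\mathbb E\langle\hat f,f_{\beta_0}\rangle=2\tau/(\pi p)$ and $\mathbb E\|\hat f\|_x^2\lesssim(np)^{-1}+\tau p^{-2}$. It follows that $\mathbb E\Delta(\hat f)=-(4/\pi+o(1))/(n\tau)$.

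### 2.7 Necessity of the Rate Conditions

Take Gaussian errors, identity matrices $\Sigma_2$ and $\Sigma_\varepsilon$, and deterministic designs with $\|X_j\|^2=n$ and $\tau\|X\|^2/p\to0$. If $\delta\to0$, Theorem 1 gives $\inf_{\hat f}\mathbb E\Delta(\hat f)\to-1$.

**Proposition 1.** *In this setting, under Assumption 3:*

*(a) For $\hat f(x)=\sqrt\gamma\,x_1$, the variable in (1) has $\mathbb E\xi^2=(4+o(1))/(n\tau)$.*

*(b) If $\liminf\mu>0$, then $\limsup_n\inf_{\hat f}\mathbb E\Delta(\hat f)<-1$ for every slab.*

*(c) If $X=\sqrt n\,\mathbb I$, the slab is Laplace, $\mu\le1$, and $\liminf\mu^2\log(1/q)>16$, then $\inf_{\hat f}\mathbb E\Delta(\hat f)\to-\infty$.*

Thus the expansion needs both $n\tau\to\infty$ and $\mu\to0$, and the logarithm in $\delta$ cannot be removed under Assumption 3.

## 3 Conclusion

Under weak signals, the second-order error of a method is determined by its distance to the score predictor. This identifies the largest attainable gain and the efficiency of Ridge. It also shows that sparse methods and the tree ensembles of Theorem 4 make no gain of that order.

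The results have limits. They require a smooth error density, which the Ridge and Lasso theorems of Shen and Xiu do not. The score predictor uses $\tau$, $\Sigma_\varepsilon$ and $\psi$, and we have not studied their estimation. Theorem 2 applies to neural networks and to long runs of boosting with deep trees, but we have not evaluated $D(\hat f)$ for them.

## A Mathematical Proofs

Set

$$\theta=\sqrt n\beta_0,\qquad W=n^{-1/2}\Sigma_\varepsilon^{-1/2}X,\qquad U=W^\top\psi(W\theta+z),\qquad S=W^\top\psi(z).$$

Then $\Sigma_\varepsilon^{-1/2}y=W\theta+z$ and $\sqrt n\beta_*=sU$. Also, $\theta_j=\mu b_{1j}b_{2j}$ has variance $s$. We repeatedly use $n\gamma=ps^2$, $ps=n\tau$, and $s\le\mu^2\le\delta$.

### A.1 Proof of Theorem 1

Let $\mathcal F$ be generated by $y$ and the random seed. Let $\mathcal G_j$ be generated by $\mathcal F$, $(\theta_k)_{k\ne j}$, and the event $\{|\theta_j|\le8K\mu\ell\}$. Put $g_j=\mathbb E(\theta_j\mid\mathcal G_j)$.

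Given the other coordinates, observing $y$ is equivalent to observing $W_j\theta_j+z$. Those coordinates and the seed are independent of $(\theta_j,z)$. Lemma 2 therefore applies with $w=W_j$. Since $1+\|W_j\|^2\lesssim d_j$, summing over $j$ gives, for a suitable $c$ in the definition of $J$,

$$\mathbb E\|g-sS\|^2\lesssim ps^2\kappa\delta+sJ,\qquad \mathbb E\max_j\operatorname{Var}(\theta_j\mid\mathcal G_j)\lesssim s+ps^2\delta+sJ.\tag{3}$$

Because $\psi$ is Lipschitz,

$$\mathbb E\|U-S\|^2\le L^2\|W\|^2s\|W\|_{\rm F}^2\lesssim p\sqrt\kappa\,\frac{\tau\|X\|^2}{p}\le p\eta.\tag{4}$$

Hence $\mathbb E\|g-sU\|^2\lesssim n\gamma\eta$. Now $\mathbb E(g\mid\mathcal F)=\mathbb E(\theta\mid\mathcal F)$ and $U$ is $\mathcal F$-measurable, so Jensen's inequality proves (a).

For (b), let $m=\mathbb E_x[x\hat f(x)]$. By Cauchy–Schwarz, $\|m\|\le\|\Sigma_2\|^{1/2}\|\hat f\|_x$. Expanding the squares gives

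$$\Delta(\hat f)=D(\hat f)-N(f_*)-2\gamma^{-1}m^\top(\beta_0-\beta_*).$$

Let $u=m/(\|\Sigma_2\|^{1/2}\|\hat f\|_x)$, with $u=0$ if $\|\hat f\|_x=0$. The identity in (1) then holds with

$$\xi=-2\|\Sigma_2\|^{1/2}(n\gamma)^{-1/2}\,u^\top(\theta-sU).$$

The vector $u$ is $\mathcal F$-measurable and $\|u\|\le1$. Lemma 3 and (3) give $\mathbb E\xi^2\lesssim\eta+s/(n\gamma)=\eta+1/(n\tau)$. □

### A.2 Proofs of Theorem 2 and Corollary 1

Apply Theorem 1 conditionally on $X$. By Lemma 4, $\mathbb E\eta\to0$. Define

$$f_B(x)=x^\top\mathbb E(\beta_0\mid X,y),\qquad f^\circ(x)=sn^{-1/2}x^\top S.$$

Theorem 1(a) and (4) imply

$$\mathbb E\|f_B-f_*\|_x^2+\mathbb E\|f_*-f^\circ\|_x^2=o(\gamma).\tag{5}$$

Given the data and the seed, $\Delta(\hat f)$ has conditional mean $\gamma^{-1}\|\hat f-f_B\|_x^2-N(f_B)$. The infimum in (a) is thus $-\mathbb EN(f_B)$. By Lemma 1, $\mathbb ESS^\top=\mathcal I\,\mathbb EW^\top W=\mathcal Ia_{-1}\Sigma_2$. Therefore $\mathbb EN(f^\circ)=\mathbb E(S^\top\Sigma_2S)/p=\Delta^*$, and (5) proves (a).

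For the remaining claims we use an elementary fact. If $(\zeta_k,\zeta'_k)$ are independent centered pairs with bounded fourth moments, then $\zeta^\top Q\zeta'$ has mean $\sum_kQ_{kk}\mathbb E\zeta_k\zeta'_k$ and variance $\lesssim\|Q\|_{\rm F}^2$.

Let $u$ and $u'$ each be one of $\Sigma_1^{1/2}\Sigma_\varepsilon^{1/2}z$ and $\Sigma_1^{1/2}\Sigma_\varepsilon^{-1/2}\psi(z)$. Both have norm $O_{\rm P}(\sqrt n)$. Conditionally on $z$, apply the fact to $Z^\top u/\sqrt n$ and $Z^\top u'/\sqrt n$. This gives

$$(np)^{-1}u^\top Z\Sigma_2^2Z^\top u'=v\,u^\top u'/n+o_{\rm P}(1).$$

Apply the fact again to $u^\top u'$, using $\mathbb Ez_1\psi(z_1)=1$. With $V^\circ=X^\top\varepsilon/\sqrt n$, we obtain

$$\frac1p\big(S^\top\Sigma_2S,\;V^{\circ\top}\Sigma_2S,\;V^{\circ\top}\Sigma_2V^\circ\big)=\big(\Delta^*,\;va_0,\;va_1\big)+o_{\rm P}(1).\tag{6}$$

By (5) and (6), $N(f_*)=\Delta^*+o_{\rm P}(1)$. Since $N(\hat f)^{1/2}\le D(\hat f)^{1/2}+N(f_*)^{1/2}$, part (b) follows from (1).

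When $n\tau\to\infty$, equations (1) and (5) also give the following form, used in the rest of the proofs:

$$\Delta(\hat f)=N(\hat f)-2\gamma^{-1}\langle\hat f,f^\circ\rangle+o_{\rm P}(1)\sqrt{N(\hat f)}.\tag{7}$$

For Ridge, write $V=X^\top y/\sqrt n$. By Lemma 4, $\tau\|X\|^2/p=O_{\rm P}(s+\tau)=o_{\rm P}(1)$. Also $\|V-V^\circ\|^2\le\|X\|^2\|X\beta_0\|^2/n=o_{\rm P}(p)$. Hence

$$\sqrt n\,\hat\beta_r(\lambda/\tau)=\frac s\lambda\Big(\mathbb I+\frac{\tau X^\top X}{p\lambda}\Big)^{-1}V=\frac s\lambda V^\circ+r,\qquad\|r\|=o_{\rm P}(s\sqrt p).$$

Substituting into (7) and using (6) gives the Ridge formula. Its leading term has minimum $-va_0^2/a_1$, at $\lambda=a_1/a_0$.

Finally, Cauchy–Schwarz for $\Sigma_1^{1/2}\Sigma_\varepsilon^{1/2}$ and $\Sigma_1^{1/2}\Sigma_\varepsilon^{-1/2}$ gives $a_0^2\le a_1a_{-1}$. Lemma 1 gives $\mathcal I\ge1$, with equality exactly for Gaussian errors. □

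### A.3 Proofs of Theorems 3 and 4(a)

Each predictor in these results has the form

$$\hat f(x)=\text{constant}+n^{-1/2}\sum_a\vartheta_ah_a(x).$$

For linear predictors, take $h_a(x)=x_a$ and $A=X/\sqrt n$. For stumps, take $a=(j,l)$ and $h_a(x)=\mathbf 1\{x_j\le u_l\}-\mathrm P(x_j\le u_l)$. Let $A_a$ be the vector of sample values of $h_a$, centered and divided by $\sqrt n$. By Hoeffding's inequality and $\log p=o(n)$, all stump columns satisfy $c\le\|A_a\|\le1$ w.p.a.1. We work on that event.

In both cases the $h_a$ are centered, and their covariance matrix has eigenvalues bounded below. For stumps this holds because the matrix is block diagonal with a fixed positive definite block. Writing $N=N(\hat f)$, we get

$$\|\vartheta\|\lesssim s\sqrt{pN}.\tag{8}$$

*Step 1: coefficients concentrated on few coordinates give no gain.* Let $\omega=\|\vartheta\|_1/(\sqrt p\|\vartheta\|)$, with $\omega=0$ if $\vartheta=0$. There are $O(p)$ indices, so $\omega\lesssim1$.

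Let $\Gamma_a=\mathbb E_x[xh_a(x)]$, which has bounded norm. Lemmas 1 and 4 give $\mathbb E(\Gamma_a^\top S)^4\lesssim\mathbb E\|W\Gamma_a\|^4\lesssim1$. Hence $\|\Gamma^\top S\|_4=O_{\rm P}(p^{1/4})$. By Hölder's inequality, $\|\vartheta\|_{4/3}^2\le\|\vartheta\|_1\|\vartheta\|$, and (8),

$$\gamma^{-1}|\langle\hat f,f^\circ\rangle|=\frac{|\vartheta^\top\Gamma^\top S|}{ps}\le O_{\rm P}(1)\sqrt{\omega N}.$$

Equation (7) now yields

$$\frac{|\Delta(\hat f)-N|}{1+N}\le O_{\rm P}(1)\min\{\sqrt\omega,\,N^{-1/2}\}+o_{\rm P}(1).\tag{9}$$

If $\vartheta$ has $o_{\rm P}(p)$ nonzero entries, then $\omega=o_{\rm P}(1)$. This proves Theorem 3(a).

*Step 2: a dichotomy.* Put $V=A^\top y$. The reduction in the residual sum of squares due to $\vartheta$ is

$$\Phi(\vartheta)=2V^\top\vartheta-\|A\vartheta\|^2=2\vartheta^\top(V-A^\top A\vartheta)+\|A\vartheta\|^2.\tag{10}$$

We claim that, for each $T>0$, Lasso and boosting satisfy at least one of the following, with constants independent of $T$:

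- (I) $T\|\vartheta\|_1\lesssim\Phi(\vartheta)$.
- (II) Some $\vartheta'$ satisfies $\|V-A^\top A\vartheta'\|_\infty\le T$ and $\|A\vartheta'\|^2\lesssim\Phi(\vartheta)$.

For Lasso, the optimality conditions give $\|V-A^\top A\vartheta\|_\infty\le\lambda/2$ and $\Phi(\vartheta)=\lambda\|\vartheta\|_1+\|A\vartheta\|^2$. So (I) holds if $\lambda\ge T$. Otherwise (II) holds with $\vartheta'=\vartheta$.

For boosting, the residual $r$ always has sample mean zero. Round $m$ therefore selects an index $a$ attaining $\lambda_m=\max_a|A_a^\top r|/\|A_a\|$. With learning rate $\nu$, it changes $\vartheta_a$ by $\nu\lambda_m/\|A_a\|$ in absolute value, and it raises $\Phi$ by $(2\nu-\nu^2)\lambda_m^2\ge\nu\lambda_m^2$. If $\lambda_m\ge T$ in every round, summing gives (I).

Otherwise, let $\vartheta'$ be the iterate at the start of the first round with $\lambda_m<T$. Then $\|V-A^\top A\vartheta'\|_\infty\le T$, and the earlier rounds give $T\|\vartheta'\|_1\lesssim\Phi(\vartheta')$. By (10),

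$$\|A\vartheta'\|^2\le\Phi(\vartheta')+2T\|\vartheta'\|_1\lesssim\Phi(\vartheta')\le\Phi(\vartheta),$$

which is (II).

*Step 3: conclusion.* We always have $\Phi(\vartheta)\le2\|V\|\|\vartheta\|$. Under (I), this gives $\omega\lesssim\|V\|/(T\sqrt p)$. Under (II), Lemma 5 and (8) give, w.p.a.1,

$$c_Tp\le\|(|V|-T)_+\|^2\le\|A^\top A\vartheta'\|^2\lesssim\|A\|^2\,\|V\|\,s\sqrt{pN}.$$

Lemma 5 also gives $\|V\|=O_{\rm P}(\sqrt p)$ and $s\|A\|^2=O_{\rm P}(s+\tau)=o_{\rm P}(1)$. Thus, for each fixed $T$,

$$\min\{\sqrt\omega,N^{-1/2}\}\le C\big(\|V\|/(T\sqrt p)\big)^{1/2}+o_{\rm P}(1).$$

Since $T$ is arbitrary, the minimum is $o_{\rm P}(1)$. Then (9) proves (2). □

### A.4 Proof of Theorem 4(b)

Given $z$, each $S_j=X_j^\top\psi(z)/\sqrt n$ is sub-Gaussian with variance proxy $C\|\psi(z)\|^2/n=O_{\rm P}(1)$. Hence $\|S\|_\infty=O_{\rm P}(\sqrt{\log p})$. For a tree $t_b$ with cells $R$, Lemma 6 gives

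$$|\langle t_b,f^\circ\rangle|\le\frac s{\sqrt n}\sup|t_b|\,\|S\|_\infty\sum_R\big\|\mathbb E_x[x\mathbf 1_R]\big\|_1\lesssim\frac s{\sqrt n}\sup|t_b|\,\|S\|_\infty\sqrt{\log p}\,\log M.$$

Sum over $b$ and divide by $\gamma=s\tau$. We obtain

$$\gamma^{-1}|\langle\hat f,f^\circ\rangle|\le O_{\rm P}(1)\,\frac{H\log p\,\log M}{\tau\sqrt n}=o_{\rm P}(1).$$

Equation (7) now gives (2). □

### A.5 Proof of Proposition 1

Here $U_j=\theta_j+\zeta_j+G_j$, where $\zeta_j=\sum_{k\ne j}W_j^\top W_k\theta_k$ and $G_j=W_j^\top z\sim\mathcal N(0,1)$. The three terms are independent. Both $\mathbb E\theta_j^2$ and $\mathbb E\zeta_j^2$ are at most $s\|W\|^2\to0$.

(a) We have $\xi=-2(\theta_1-sU_1)/\sqrt{ps^2}$ and $\mathbb E(\theta_1-sU_1)^2=s(1+o(1))$.

(b) Let $h(u)=u-\sqrt e\sin u$. Then $h$ is Lipschitz, $\mathbb EG_jh(G_j)=0$, and $\mathbb Eh(t+G_j)=t-\sin t$. Since $|\sin(t+t')-\sin t-\sin t'|\le|tt'|$, we have, uniformly in $j$,

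$$\mathbb E\theta_jh(U_j)=s\big(m_\mu+o(1)\big),\qquad m_\mu=\mathbb E\big[b_{21}^2-b_{21}\sin(\mu b_{21})/\mu\big].$$

The function $1-\sin(t)/t$ is nonnegative, and it is bounded away from zero outside any neighborhood of zero. Hence $\liminf m_\mu>0$. The estimator $\sqrt n\hat\beta_j=s(U_j+\alpha h(U_j))$ satisfies

$$\mathbb E\Delta=-1+\alpha^2\mathbb Eh(G_1)^2-2\alpha m_\mu+o(1).$$

A small fixed $\alpha>0$ proves the claim.

(c) Now $\zeta_j=0$. The hypotheses and $s\to0$ force $q\to0$. Put $l=\log(1/q)$, $t=\sqrt{2l}$ and $h(u)=\operatorname{sgn}(u)\mathbf 1\{|u|>t\}$. Then $\mathbb Eh(U_1)^2\le q+\mathrm P(|G_1|>t)\le3q$.

The conditional mean $\mathbb E[\theta_1h(U_1)\mid\theta_1]$ is nonnegative. For large $n$ it is at least $1/4$ on $\{|\theta_1|>t\}$, an event of probability $qe^{-2\sqrt l/\mu}$. Taking $\sqrt n\hat\beta_j$ to be the best constant multiple of $h(U_j)$, and using $s\le q$, gives

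$$\mathbb E\Delta=-\frac{(\mathbb E\theta_1h(U_1))^2}{s^2\,\mathbb Eh(U_1)^2}\le-c\,q^{-1+4/(\mu\sqrt l)}\to-\infty.\qquad\square$$

## B Technical Lemmas and Their Proofs

**Lemma 1.** *Under Assumption 2, $\mathbb Ee^{t\psi(z_1)}\le e^{Lt^2/2}$ for all real $t$, $\mathbb E\psi(z_1)=0$, and $\mathbb Ez_1\psi(z_1)=1$. Moreover $\mathcal I\ge1$, with equality if and only if $z_1$ is Gaussian.*

*Proof.* The Lipschitz condition gives $f_z(u-t)\ge f_z(u)e^{t\psi(u)-Lt^2/2}$. Integrating over $u$ proves the first claim, which implies the second. The third follows by integration by parts. The boundary terms vanish along suitable sequences because $uf_z(u)$ is integrable. Cauchy–Schwarz then gives $\mathcal I\ge1$, with equality exactly when $\psi(u)=u$. □

The next lemma expands the posterior of a single coefficient.

**Lemma 2.** *Suppose that Assumptions 2 and 3 hold. Fix $w\in\mathbb R^n$, and let $\rho^2=1+\|w\|^2$ and $r=w\theta_1+z$. Let $\mathcal G$ be generated by $r$ and the event $\mathcal T=\{|\theta_1|\le8K\mu\ell\}$. There are constants $c,C>0$ such that*

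$$\mathbb E\big(\mathbb E(\theta_1\mid\mathcal G)-s\,w^\top\psi(z)\big)^2\le C\rho^4\delta s^2+2s\,\mathbf 1\{\rho^2\delta>c\},$$

$$\mathbb E\big(\operatorname{Var}(\theta_1\mid\mathcal G)-Cs\big)_+\le C\delta s^2+s\,\mathbf 1\{\rho^2\delta>c\}.$$

*Proof.* The two left sides are always at most $2s+2\mathcal I\rho^2s^2$ and $s$, respectively. This settles the case $\rho^2\delta>c$.

Assume now that $\rho^2\delta\le c$, where $c$ is small enough for each step below. In particular, $\rho\mu\le1$ and $s\le c$. Since $e^{-\ell}\le s$, we have $\mathrm P(\mathcal T^c)\le2s^8$. Let $\pi$ be the law of $\theta_1$ given $\mathcal T$. Cauchy–Schwarz and the exponential moment of the slab give

$$\int t\,d\pi=O(s^4),\qquad\int t^2d\pi=s+O(s^4),\qquad\int|t|^ke^{|t|/(2K\mu)}d\pi\lesssim q\mu^k\quad(1\le k\le5).\tag{11}$$

For $|t|\le8K\mu\ell$,

$$L\rho^2|t|\le8KL(\rho\sqrt\delta)\,\rho\sqrt\ell\le\rho\sqrt\ell.\tag{12}$$

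Put $Y=w^\top\psi(r)$, so that $|Y-w^\top\psi(z)|\le L\rho^2|\theta_1|$. By Lemma 1 and (12), the event

$$\mathcal E=\mathcal T\cap\big\{|Y|\le(4\sqrt L+1)\rho\sqrt\ell\big\}\in\mathcal G$$

satisfies $\mathrm P(\mathcal E^c)\le4s^8$. Also, $Q=\rho+|Y|$ satisfies $\mathbb EQ^4\lesssim\rho^4+\rho^8\mu^4\lesssim\rho^4$.

On $\mathcal E$, the conditional law of $\theta_1$ is proportional to $e^{\Lambda(t)}d\pi(t)$, where

$$\Lambda(t)=\sum_i\log\frac{f_z(r_i-w_it)}{f_z(r_i)},\qquad|\Lambda(t)-tY|\le L\rho^2t^2/2.$$

For $t$ in the support of $\pi$, this yields two bounds:

$$|\Lambda(t)|\le C\rho\sqrt\ell\,|t|\le\frac{|t|}{2K\mu},\qquad|\Lambda(t)|\lesssim Q|t|\Big(1+\frac{|t|}\mu\Big).$$

The first uses (12) and $\rho\mu\sqrt\ell\le\sqrt c$. The second uses $\rho\mu\le1$.

Let $M_k=\int t^ke^{\Lambda}d\pi$. We have $|e^\Lambda-1|\le|\Lambda|e^{|\Lambda|}$ and $|e^\Lambda-1-\Lambda|\le\Lambda^2e^{|\Lambda|}$. Together with (11), these give

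$$|M_0-1|\lesssim Q\mu,\qquad|M_1-sY|\lesssim Qs^4+Q^2q\mu^3\lesssim Q^2s\mu,\qquad M_2\lesssim s.$$

On $\mathcal E$ we have $Q\mu\lesssim\rho\sqrt\delta$, so $M_0\ge1/2$. Therefore, on $\mathcal E$,

$$|\mathbb E(\theta_1\mid\mathcal G)-sY|\lesssim Q^2s\mu,\qquad\operatorname{Var}(\theta_1\mid\mathcal G)\le Cs.$$

On the complement, Cauchy–Schwarz gives $\mathbb E\theta_1^2\mathbf 1_{\mathcal E^c}\lesssim s^4$ and $\mathbb EY^2\mathbf 1_{\mathcal E^c}\lesssim\rho^2s^4$. Since $\mathcal E\in\mathcal G$, the first of these proves the variance claim. Conditional Jensen then gives $\mathbb E(\mathbb E(\theta_1\mid\mathcal G)-sY)^2\lesssim\rho^4\mu^2s^2$. Finally, $s^2\mathbb E(Y-w^\top\psi(z))^2\le L^2\rho^4s^3$, which completes the first claim. □

The following inequality converts coordinatewise estimates into a bound in any data-dependent direction.

**Lemma 3.** *Let $\theta$ and $b$ be square-integrable random vectors. Let $b$ and $u$ be $\mathcal F$-measurable, with $\|u\|\le1$. Suppose that $\mathcal G_j$ contains $\mathcal F$ and $\sigma(\theta_k:k\ne j)$, and put $g_j=\mathbb E(\theta_j\mid\mathcal G_j)$. Then*

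$$\mathbb E\big(u^\top(\theta-b)\big)^2\le2\,\mathbb E\max_j\operatorname{Var}(\theta_j\mid\mathcal G_j)+\mathbb E\|g-b\|^2.$$

*Proof.* Let $R=u^\top(\theta-b)$. Both $u_j$ and $R-u_j\theta_j$ are $\mathcal G_j$-measurable. Hence

$$\mathbb E\big[R\,u^\top(\theta-g)\big]=\sum_j\mathbb E\big[u_j^2\operatorname{Var}(\theta_j\mid\mathcal G_j)\big]\le\mathbb E\max_j\operatorname{Var}(\theta_j\mid\mathcal G_j).$$

Also $\mathbb E[R\,u^\top(g-b)]\le\frac12\mathbb ER^2+\frac12\mathbb E\|g-b\|^2$. The two left sides add up to $\mathbb ER^2$, and rearranging proves the claim. □

**Lemma 4.** *Under Assumptions 1 and 4, $\mathbb E\|X\|^4\lesssim(n+p)^2$ and $\mathbb E\eta\to0$. Also, $\mathbb E\|Xu\|^4\lesssim n^2\|u\|^4$ for deterministic $u$.*

*Proof.* For independent centered entries with bounded fourth moments, Latała (2005, Theorem 2) gives $\mathbb E\|Z\|\lesssim\sqrt n+\sqrt p$. The Hoffmann-Jørgensen moment inequality (Ledoux and Talagrand, 1991, Chapter 6) gives

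$$\mathbb E\|Z\|^4\lesssim(\mathbb E\|Z\|)^4+\mathbb E\max_{i,j}Z_{ij}^4\lesssim(n+p)^2.$$

For a unit vector $u$, the entries of $Z\Sigma_2^{1/2}u$ are i.i.d. with bounded fourth moment. Thus $\mathbb E\|Xu\|^4\lesssim n^2$. Chebyshev's inequality also gives $\mathrm P(\|Xu\|^2>nt)\lesssim1/(nt^2)$ for $t\ge C$.

It follows that $\mathbb E\kappa\lesssim1$ and, for large $n$, $\mathbb EJ\lesssim p\delta^2/n$. By Cauchy–Schwarz,

$$\mathbb E\eta\lesssim\delta+(s+\tau)+\delta\ell/(nq)\to0.\qquad\square$$

**Lemma 5.** *For either matrix $A$ in Section A.3 and $V=A^\top y$, we have $\|A\|^2=O_{\rm P}(1+p/n)$ and $\|V\|^2=O_{\rm P}(p)$. For each $T>0$ there is $c_T>0$ such that $\|(|V|-T)_+\|^2\ge c_Tp$ w.p.a.1.*

*Proof.* For Lasso, the bound on $\|A\|$ follows from Lemma 4. For stumps, apply Latała's bound separately for each cut point, and note that sample centering cannot increase the norm. In both cases $\|A\|_{\rm F}^2=O_{\rm P}(p)$.

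Let $B=\Sigma_\varepsilon^{1/2}A$. Then

$$\|V-B^\top z\|^2\le\|A\|^2\|X\beta_0\|^2=O_{\rm P}((n+p)\tau)=o_{\rm P}(p).$$

This gives the bound on $\|V\|$. The map $V\mapsto\|(|V|-T)_+\|$ is 1-Lipschitz, so it remains to bound $F(z)=\|(|B^\top z|-T)_+\|^2$ from below.

W.p.a.1, at least $p/2$ columns satisfy $\|B_a\|\ge c$ and $\|B_a\|_4^4\le n^{-1/2}$. For stumps, this follows from the lower bound on the column norms and the bound $n^{-1/2}$ on the entries. For Lasso, we have $\mathbb E\|B_a\|_4^4\lesssim1/n$ and, by Chebyshev's inequality, $\mathrm P(\|B_a\|<c)\lesssim1/n$. Markov's inequality then bounds the number of exceptional columns.

For each of these $p/2$ columns, the Berry–Esseen theorem shows that $B_a^\top z/\|B_a\|$ is, given $X$, within Kolmogorov distance $C\|B_a\|_4^2/\|B_a\|^2=o(1)$ of a standard Gaussian. Hence $\mathrm P(|B_a^\top z|>T+1\mid X)$ is bounded below. Thus $\mathbb E(F\mid X)\ge c_T'p$ w.p.a.1, for some $c_T'>0$.

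For the variance, let $z^{(i)}$ be $z$ with its $i$-th entry set to zero, and let $r_i$ be the squared norm of the $i$-th row of $B$. The derivative $\partial_iF$ is $2r_i$-Lipschitz in $z_i$. Therefore

$$|F(z)-F(z^{(i)})|\le|z_i|\,|\partial_iF(z^{(i)})|+r_iz_i^2,\qquad|\partial_iF(z^{(i)})|\le|\partial_iF(z)|+2r_i|z_i|.$$

Also $\|\nabla F(z)\|\le2\|B\|\|B^\top z\|$. The Efron–Stein inequality and the independence of $z_i$ and $z^{(i)}$ give

$$\operatorname{Var}(F\mid X)\lesssim\mathbb E\big(\|\nabla F\|^2\mid X\big)+\sum_ir_i^2\lesssim\|B\|^2\|B\|_{\rm F}^2=o_{\rm P}(p^2).$$

Chebyshev's inequality completes the proof. □

**Lemma 6.** *Under Assumption 5, for $p\ge2$, every partition of $\mathbb R^p$ into at most $M\ge2$ axis-parallel boxes $R$ satisfies*

$$\sum_R\big\|\mathbb E_x[x\mathbf 1_R]\big\|_1\lesssim\sqrt{\log p}\,\log M.$$

*Proof.* Let $R=\prod_jI_j$ have positive probability, and put $\pi_j=\mathrm P(x_j\in I_j)$. By independence, $\mathbb E(x_j\mid R)=\mathbb E(x_j\mid x_j\in I_j)$.

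If $\pi_j\le1/2$, sub-Gaussianity and Jensen's inequality give

$$|\mathbb E(x_j\mid R)|\lesssim\sqrt{\log(2/\pi_j)}\lesssim\log(1/\pi_j).$$

If $\pi_j>1/2$, use $\mathbb Ex_j=0$ and truncate at $t=C\sqrt{\log p}$. This gives

$$|\mathbb E(x_j\mid R)|\le2\,\mathbb E|x_j|\mathbf 1\{x_j\notin I_j\}\le2t(1-\pi_j)+1/p\le2t\log(1/\pi_j)+1/p.$$

Summing over $j$ yields $\|\mathbb E(x\mid R)\|_1\lesssim1+\sqrt{\log p}\,\log(1/\mathrm P(R))$. Multiply by $\mathrm P(R)$, sum over the cells, and use $\sum_R\mathrm P(R)\log(1/\mathrm P(R))\le\log M$. □
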